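# On the convexity of the covariance reconstruction problem for a truncated multinormal distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the set of covariance matrices that centered multinormal distributions can have after truncation to a symmetric convex body $K$. For the Euclidean ball, Palombi, Toti and Filippini found numerically that the corresponding spectra fill a convex polytope. We confirm their formula and prove a converse: the set of truncated covariance matrices is convex only if $K$ is an ellipsoid. We then determine how far from convex it is in general. The least dilation of the set that contains its convex hull equals, up to absolute factors, the squared type 2 constant of the norm defined by $K$. We finally discuss the consequences for samples drawn from mixtures of normal populations.

## 1 Introduction

Multinormal distributions restricted to bounded regions have been studied at least since the works of Ruben [1] and Tallis [2]. The inverse problem, namely the recovery of the covariance matrix from its truncated counterpart, is the subject of refs. [3, 4]. It is formulated for a general convex region in sect. 2.3 of ref. [3] and is then investigated for the Euclidean ball.

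Let $K\subset\mathbb R^v$ be a compact convex set with non-empty interior and $K=-K$, and let $\|\cdot\|$ be the norm whose unit ball is $K$. For $\Sigma$ positive definite we set

$$
\tau_K(\Sigma)=\mathbb E\,[\,GG^{T}\mid G\in K\,],\qquad G\sim\mathcal N_v(0,\Sigma). \tag{1.1}
$$

The truncation operator $\tau_K$ is injective. The reconstruction operator $\tau_K^{-1}$ is defined on the domain

$$
\mathcal D_K=\{\tau_K(\Sigma):\ \Sigma\succ0\}. \tag{1.2}
$$

For the ball $\{x^Tx\le\rho\}$, numerical work in ref. [3] indicated that $\mathcal D_K$ consists of the matrices whose eigenvalues $\mu_k>0$ satisfy

$$
\sum_{j\ne k}\mu_j+3\mu_k<\rho,\qquad k=1,\dots,v. \tag{1.3}
$$

In App. B of ref. [4], Palombi and Toti obtained the cusps of this polytope as limits of truncated spectra. They left open whether the boundary is the convex hull of these cusps in each ordered sector. Eq. (1.3) is correct, as we check in App. B, and it implies that $\mathcal D_K$ is a convex set of matrices.

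This convexity has a statistical meaning. A mixture $\sum_jw_j\,\mathcal N_v(0,\Sigma_j)$ truncated to $K$ has covariance matrix $\sum_ja_j\tau_K(\Sigma_j)$, where $a_j$ is proportional to $w_j$ times the probability of $K$ under the $j$-th component. Hence $\operatorname{conv}\mathcal D_K$ is the set of truncated covariance matrices of finite mixtures. The domain is convex exactly when pooling normal populations never destroys the solvability of the reconstruction problem.

We ask *which truncations have this property, and by how much it fails for the others*. To make the second question precise, we introduce the convexity defect

$$
\kappa(K)=\inf\{c>0:\ \operatorname{conv}\mathcal D_K\subset c\,\mathcal D_K\}. \tag{1.4}
$$

This is the least factor by which pooled covariance matrices must be shrunk in order that all of them can be reconstructed. Our answers are the following.

***i)*** *The domain $\mathcal D_K$ is convex if and only if $K$ is an ellipsoid* (Proposition 3.2).

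***ii)*** *In every dimension and for every $K$,*

$$
\frac{T(K)^2}{3084}\ \le\ \kappa(K)\ \le\ 24\,T(K)^2 \tag{1.5}
$$

(Proposition 4.6). Here $T(K)$ is the Gaussian type 2 constant of the norm, see chap. 9 of ref. [5]. It is the least $T$ such that

$$
\mathbb E\,\Big\|\sum_ig_ix_i\Big\|^2\le T^2\sum_i\|x_i\|^2 \tag{1.6}
$$

for all finite families of vectors $x_i$, with $g_i$ independent standard normal variables. For instance, the defect has order $\log v$ for the cube and order $v$ for the cross-polytope.

It is well known that moment equations for truncated normal distributions may have no solution. Del Castillo [6] characterized their solvability on a half-line, and Levine, Richards and Su [7] gave a necessary condition on an orthant. The possibility that the expectations of an exponential family form a non-convex set was pointed out by Efron [8]. Estimators for general truncation regions are constructed in refs. [9, 10], under the assumption that the population is normal. To our knowledge, neither the characterization of ellipsoids nor the relation between $\mathcal D_K$ and type has been considered before.

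The paper proceeds as follows. Sect. 2 collects the preliminary material. In sect. 3 we expand the reconstruction around the uniform distribution on $K$ and obtain *i)* from a sum rule for the first order coefficient. In sect. 4 we prove *ii)*. Sect. 5 deals with examples and with finite samples, and sect. 6 contains our conclusions. Two auxiliary proofs are given in the appendices.

## 2 Building blocks

We let $\mathbb S$ be the space of symmetric $v\times v$ matrices, with scalar product $\langle A,B\rangle=\operatorname{tr}AB$ and positive semidefinite order $\preceq$. The law $\mathcal N_v(0,\Sigma)$ is denoted by $\gamma_\Sigma$ and its density by $\varphi_\Sigma$.

It is convenient to let the inverse covariance matrix range over all of $\mathbb S$. For $\Theta\in\mathbb S$, let $X$ have density proportional to $\exp(-x^T\Theta x/2)$ on $K$. We define a matrix $m(\Theta)$ and a self-adjoint operator $\mathcal C_\Theta$ on $\mathbb S$ by

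$$
m(\Theta)=\mathbb E[XX^T],\qquad \langle A,\mathcal C_\Theta B\rangle=\operatorname{cov}(X^TAX,\,X^TBX). \tag{2.1}
$$

Thus $\tau_K(\Sigma)=m(\Sigma^{-1})$. The operator $\mathcal C_\Theta$ is positive definite, since a non-zero quadratic form is not constant on $K$. We also need the compact convex set

$$
\mathcal Q=\operatorname{conv}\{xx^T:x\in K\}=\Big\{\sum_ix_ix_i^T:\ \sum_i\|x_i\|^2\le1\Big\}. \tag{2.2}
$$

The first proposition is a standard fact on exponential families [11]. Its proof is recalled in App. A.

**Proposition 2.1.** *The map $m$ is a diffeomorphism of $\mathbb S$ onto $\operatorname{int}\mathcal Q$. Its inverse $S\mapsto\Theta(S)$ has differential $-2\,\mathcal C_{\Theta(S)}^{-1}$.*

It follows that

$$
\mathcal D_K=\{S\in\operatorname{int}\mathcal Q:\ \Theta(S)\succ0\},\qquad
\overline{\mathcal D}_K\cap\operatorname{int}\mathcal Q=\{S\in\operatorname{int}\mathcal Q:\ \Theta(S)\succeq0\}. \tag{2.3}
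$$

In particular, $\mathcal D_K$ is open, bounded, and equal to the interior of its closure. Its convex hull is open too.

Boundedness gives $\kappa=\kappa(K)\ge1$. Moreover, the infimum in eq. (1.4) is attained. Indeed, let $c_n\to\kappa$ be admissible values and let $S\in\operatorname{conv}\mathcal D_K$. For large $n$ we have $(c_n/\kappa)S\in\operatorname{conv}\mathcal D_K\subset c_n\mathcal D_K$, whence $S\in\kappa\mathcal D_K$. Therefore $\kappa(K)=1$ if and only if $\mathcal D_K$ is convex.

The first and the last of the cusps found in ref. [4] have analogues for every $K$. One is the covariance matrix $S_0=m(0)$ of the uniform distribution on $K$, which we call the *flat limit*. The other comes from the uniform distribution on a chord through the origin.

**Proposition 2.2.** *The closure of $\mathcal D_K$ contains $0$, $S_0$, and $uu^T/3$ for every $u\in\partial K$. Consequently,*

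$$
\tfrac13\operatorname{int}\mathcal Q\ \subset\ \operatorname{conv}\mathcal D_K\ \subset\ \operatorname{int}\mathcal Q. \tag{2.4}
$$

*Proof.* The matrix $m(tI)$ tends to $S_0$ as $t\to0$ and to $0$ as $t\to\infty$. Given $u\in\partial K$, choose orthonormal coordinates with $u=(r,0,\dots,0)$, $r>0$. Take $\Theta=\operatorname{diag}(\epsilon,\epsilon^{-2},\dots,\epsilon^{-2})$ and substitute $x=(s,\epsilon z)$. The density of $(s,z)$ is proportional to

$$
e^{-\epsilon s^2/2-z^Tz/2}\,\mathbf 1_K(s,\epsilon z).
$$

As $\epsilon\to0$ this converges almost everywhere to $e^{-z^Tz/2}\mathbf 1_{\{|s|<r\}}$. Since $s$ is bounded on $K$, dominated convergence gives $m(\Theta)\to uu^T/3$.

It follows that $\mathcal Q/3$ lies in the closure of $\operatorname{conv}\mathcal D_K$. An open convex set is the interior of its closure, which proves the first inclusion. The second follows from Proposition 2.1. ∎

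We shall use three classical results on log-concavity.

**(p₁)** Marginals of log-concave functions are log-concave (Prékopa [12]). Hence log-concave laws are preserved by linear maps and by independent sums, and $\gamma_\Sigma(rK+x)$ is a log-concave function of $(r,x)$ for $r>0$.

**(p₂)** If a real variable $\xi$ has unit variance and an even log-concave density $\psi$, then

$$
\psi(0)\le\frac1{\sqrt2},\qquad \mathbb E|\xi|\ge\frac1{\sqrt2},\qquad \mathbb E\,\xi^4\le6,
$$

see refs. [13, 14]. The two-sided exponential law gives equality in all three bounds.

**(p₃)** If $G\sim\gamma_\Sigma$ and $X$ has an even log-concave density with respect to $\gamma_\Sigma$, then $\mathbb E\,h(X)\le\mathbb E\,h(G)$ for every convex function $h$ (Hargé [15]). In particular, $\tau_K(\Sigma)\preceq\Sigma$.

## 3 Perturbative expansion around the flat limit

We contaminate the uniform distribution on $K$ with a small amount of the uniform distribution on the chord $[-u,u]$, where $u\in\partial K$. The covariance matrix becomes

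$$
S_u(\epsilon)=(1-\epsilon)S_0+\frac\epsilon3\,uu^T,\qquad 0\le\epsilon<1. \tag{3.1}
$$

This matrix lies in $\operatorname{int}\mathcal Q$. Since $\Theta(S_0)=0$, Proposition 2.1 gives

$$
u^T\,\Theta(S_u(\epsilon))\,u=2\epsilon\,\Psi(u)+\mathrm O(\epsilon^2), \tag{3.2}
$$

where

$$
\Psi(u)=u^TAu-\tfrac13\big\langle uu^T,\mathcal C_0^{-1}(uu^T)\big\rangle,\qquad A=\mathcal C_0^{-1}S_0. \tag{3.3}
$$

If $\mathcal D_K$ is convex, then $\Psi$ must be non-negative on all of $\partial K$. Although $\Psi$ depends on the fourth moments of $K$ in a complicated way, one of its averages can be calculated exactly.

**Proposition 3.1 (sum rule).** *Let $X$ be uniform on $K$, and put $U=X/\|X\|$ and $q=\langle S_0,\mathcal C_0^{-1}S_0\rangle>0$. Then*

$$
\mathbb E\,\Psi(U)=-\frac{v(v+1)}{6q}\,\operatorname{var}(U^TAU). \tag{3.4}
$$

*Proof.* The variables $\|X\|$ and $U$ are independent, and $\mathbb P[\|X\|\le r]=r^v$ for $0\le r\le1$. Hence, for a homogeneous polynomial $F$ of degree $n$,

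$$
\mathbb E\,F(U)=\frac{v+n}{v}\,\mathbb E\,F(X). \tag{3.5}
$$

The random element $XX^T$ of $\mathbb S$ has mean $S_0$ and covariance operator $\mathcal C_0$, and $\dim\mathbb S=v(v+1)/2$. Therefore

$$
\mathbb E[X^TAX]=q,\qquad \operatorname{var}(X^TAX)=\langle A,\mathcal C_0A\rangle=q,
$$

$$
\mathbb E\big\langle XX^T,\mathcal C_0^{-1}(XX^T)\big\rangle=\frac{v(v+1)}2+q.
$$

Applying eq. (3.5) with $n=2$ and $n=4$, we find

$$
\mathbb E\,\Psi(U)=\frac{v+2}{v}\,q-\frac{v+4}{3v}\left[\frac{v(v+1)}2+q\right]=-\frac{v+1}{6v}\,\big[v(v+4)-4q\big],
$$

$$
\operatorname{var}(U^TAU)=\frac{v+4}{v}\,(q+q^2)-\frac{(v+2)^2}{v^2}\,q^2=\frac q{v^2}\,\big[v(v+4)-4q\big].
$$

Eq. (3.4) follows by comparison. ∎

The sum rule leads to the main result of this section.

> **Proposition 3.2.** *If $K$ is an ellipsoid, then $\mathcal D_K$ is convex. Otherwise there exist $\Sigma_0,\Sigma_1\succ0$ and $0<\epsilon<1$ such that*
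> $$
> (1-\epsilon)\,\tau_K(\Sigma_0)+\epsilon\,\tau_K(\Sigma_1)\notin\overline{\mathcal D}_K. \tag{3.6}
> $$

*Proof.* The first assertion is proved in App. B. Suppose that $K$ is not an ellipsoid. If $\operatorname{var}(U^TAU)$ vanished, we would have

$$
x^TAx=\frac{v+2}{v}\,q\,\|x\|^2
$$

for almost every $x\in K$, and then for every $x$ by continuity and homogeneity. This would make $K$ an ellipsoid. The variance is thus positive, and by eq. (3.4) there is $u\in\partial K$ with $\Psi(u)<0$.

Eqs. (3.2) and (2.3) show that $S_u(\epsilon)\notin\overline{\mathcal D}_K$ for small $\epsilon>0$. Fix such an $\epsilon$. By Proposition 2.2, the matrices $S_0$ and $uu^T/3$ can be approximated arbitrarily well by matrices $\tau_K(\Sigma_0)$ and $\tau_K(\Sigma_1)$. Since the complement of $\overline{\mathcal D}_K$ is open, eq. (3.6) follows. ∎

The convexity of $K$ has played no role so far. Proposition 3.2 holds with the same proof for symmetric star bodies, that is, whenever $\|\cdot\|$ is continuous, even, homogeneous of degree one and positive away from the origin.

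As an example, take $K=[-1,1]^2$. In the flat limit $X_1^2$, $X_2^2$ and $X_1X_2$ are uncorrelated, with variances $4/45$, $4/45$ and $1/9$. For $u=(1,s)$ we obtain

$$
\Psi(u)=\tfrac34\,s^2\,(1-5s^2).
$$

Every chord with $1/\sqrt5<|s|\le1$ therefore leads out of the domain. The average of $\Psi$ is $-1/2$, in agreement with the above formulae and the value $q=5/2$.

It matters here that the full matrix is reconstructed. If $\Sigma$ is required to be diagonal, the truncated variances in $[-1,1]^v$ fill the convex set $(0,1/3)^v$.

## 4 Size of the convexity defect

The expansion of sect. 3 is local and does not reveal the size of $\kappa(K)$. To estimate it, we attach two quantities to a matrix $S\succeq0$:

$$
\ell(S)^2=\int\|x\|^2\,d\gamma_S(x),\qquad \sigma(S)^2=\max_{f\in K^\circ}f^TSf, \tag{4.1}
$$

where $K^\circ$ is the polar body. Both $\ell^2$ and $\sigma^2$ are homogeneous of degree one and increasing with respect to $\preceq$. For $\ell$, monotonicity follows by adding an independent normal vector and using Jensen's inequality. From eqs. (1.6) and (2.2) we get

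$$
\max_{S\in\mathcal Q}\ell(S)=T(K),\qquad \max_{S\in\mathcal Q}\sigma(S)\le1. \tag{4.2}
$$

This description of the type 2 constant is a familiar one, see for instance ref. [16]. For $S\succ0$ the Cauchy–Schwarz inequality also gives

$$
\|x\|^2\le\sigma(S)^2\,x^TS^{-1}x. \tag{4.3}
$$

### 4.1 Weak truncation

Reconstruction is possible whenever $\gamma_S$ already lies well inside $K$. The proof uses an additive matrix version of the fixed point equation of ref. [3].

**Proposition 4.1.** *If $S\succ0$ and $\ell(S)^2\le1/24$, then $S\in\mathcal D_K$.*

*Proof.* Let $S\preceq\Sigma\preceq2S$ and $G\sim\gamma_\Sigma$. By Markov's inequality, $\mathbb P[G\notin K]\le\ell(\Sigma)^2\le1/12$. For every vector $f$,

$$
\mathbb E\big[(f^TG)^2\,\mathbf 1_{\{G\notin K\}}\big]\le\sqrt{3\,\mathbb P[G\notin K]}\;f^T\Sigma f\le\tfrac12f^T\Sigma f.
$$

Hence $\tau_K(\Sigma)\succeq\Sigma/2$. Together with (p₃), this gives $0\preceq\Sigma-\tau_K(\Sigma)\preceq S$. The continuous map $\Sigma\mapsto S+\Sigma-\tau_K(\Sigma)$ thus sends the compact convex set $\{S\preceq\Sigma\preceq2S\}$ into itself. By Brouwer's theorem it has a fixed point, at which $\tau_K(\Sigma)=S$. ∎

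There is no dimension-free converse. For the cube, $I/4\in\mathcal D_K$, while $\ell(I/4)^2$ grows like $\log v$. What we can bound $\ell$ by is the total relative damping of the variances,

$$
\Delta(\Sigma)=v-\operatorname{tr}\big[\Sigma^{-1}\tau_K(\Sigma)\big]=\frac{d}{dr}\log\gamma_\Sigma(rK)\Big|_{r=1}\ \ge0. \tag{4.4}
$$

The second equality follows by differentiating $\gamma_\Sigma(rK)=r^v\int_K\varphi_\Sigma(rx)\,dx$.

**Proposition 4.2.** *For every $\Sigma\succ0$,*

$$
\ell(\Sigma)\le1+\sigma(\Sigma)\sqrt{\Delta(\Sigma)}. \tag{4.5}
$$

*Proof.* Put $d(x)^2=\min_{z\in K}(x-z)^T\Sigma^{-1}(x-z)$. As observed by Asplund [17], the function

$$
h(x)=x^T\Sigma^{-1}x-d(x)^2=\max_{z\in K}\big(2z^T\Sigma^{-1}x-z^T\Sigma^{-1}z\big)
$$

is convex. Let $G\sim\gamma_\Sigma$. Since $d$ vanishes on $K$, property (p₃) gives

$$
\operatorname{tr}\big[\Sigma^{-1}\tau_K(\Sigma)\big]\le v-\mathbb E\,d(G)^2,
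$$

that is, $\mathbb E\,d(G)^2\le\Delta(\Sigma)$. By eq. (4.3), $\|G\|\le1+\sigma(\Sigma)\,d(G)$. Taking $L^2$ norms completes the proof. ∎

### 4.2 Perturbations of rank one

For $0<\delta\le1$ we call $S$ *$\delta$-stable* if

$$
S+yy^T\in\mathcal D_K\qquad\text{whenever }\|y\|\le\delta. \tag{4.6}
$$

Our aim is to show that Proposition 4.1 does have a converse for stable matrices. We first compare a stable matrix with its reconstruction.

**Proposition 4.3.** *If $S=\tau_K(\Sigma)$ is $\delta$-stable, then*

$$
\Sigma\preceq\frac52\left(1+\frac{\sigma(S)^2}{\delta^2}\right)S. \tag{4.7}
$$

*Proof.* Fix $y$ with $\|y\|=\delta$, and put $b=y^TS^{-1}y$ and $f=S^{-1}y/b$. Then $f^Ty=1$, and $b^{-1}\le\sigma(S)^2/\delta^2$ by eq. (4.3).

For $0\le t\le1$, let $\Theta_t=\Theta(S+tyy^T)\succ0$ and let $X_t$ be the corresponding truncated normal vector. The variable $f^TX_t$ is symmetric and log-concave, with variance $b^{-1}+t$. By (p₂),

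$$
\big\langle ff^T,\mathcal C_{\Theta_t}(ff^T)\big\rangle=\operatorname{var}\big((f^TX_t)^2\big)\le5\,(b^{-1}+t)^2.
$$

Since $\langle yy^T,ff^T\rangle=1$, Proposition 2.1 and the Cauchy–Schwarz inequality yield

$$
-\frac d{dt}\,y^T\Theta_ty=2\big\langle yy^T,\mathcal C_{\Theta_t}^{-1}(yy^T)\big\rangle\ge\frac{2}{5\,(b^{-1}+t)^2}.
$$

We integrate over $[0,1]$ and use $y^T\Theta_1y>0$. This gives

$$
y^T\Sigma^{-1}y\ \ge\ \frac25\,\frac{b}{1+b^{-1}}\ \ge\ \frac25\,\frac{y^TS^{-1}y}{1+\sigma(S)^2/\delta^2}.
$$

The direction of $y$ is arbitrary, so eq. (4.7) follows by matrix inversion. ∎

The next proposition is the central step. If one can add $yy^T$ to the truncated covariance matrix without leaving the domain, then a translation of $K$ of comparable size changes its probability content by a bounded factor. This holds however small the content may be.

**Proposition 4.4.** *If $S=\tau_K(\Sigma)$ and $S+yy^T\in\mathcal D_K$, then*

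$$
\gamma_\Sigma\big(K+y/\sqrt2\big)\ \ge\ \frac{\gamma_\Sigma(K)}{\sqrt{\pi e}}\ \ge\ \frac{\gamma_\Sigma(K)}3. \tag{4.8}
$$

*Proof.* Write $S'=S+yy^T=\tau_K(\Sigma')$, and let $X$ and $X'$ be the truncated normal vectors with covariance matrices $S$ and $S'$. Their densities are $\mathbf 1_Ke^{L}\varphi_S$ and $\mathbf 1_Ke^{L'}\varphi_{S'}$, where

$$
L=\log\frac{\varphi_\Sigma}{\gamma_\Sigma(K)\,\varphi_S},\qquad L'=\log\frac{\varphi_{\Sigma'}}{\gamma_{\Sigma'}(K)\,\varphi_{S'}}.
$$

Each of $L$ and $L'$ is a constant plus a quadratic form on $\mathbb R^v$, so its expectation depends only on second moments. We set $H=\mathbb E\,L(X)$ and $H'=\mathbb E\,L'(X')$, and estimate $H'-H$ from both sides.

***i)*** We first construct an auxiliary pair. Let $(W,\xi)\in\mathbb R^v\times\mathbb R$ have density

$$
p(w,s)=\mathbf 1_K(w+sy)\,e^{L'(w+sy)}\,\varphi_S(w)\,\varphi_1(s), \tag{4.9}
$$

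where $\varphi_1$ is the standard normal density on $\mathbb R$.

Under the reference density $\varphi_S(w)\varphi_1(s)$, the vector $Z=W+\xi y$ has law $\gamma_{S'}$. Moreover, $(W,\xi)$ is a linear function of $Z$ plus an independent centered normal vector. The first two factors in eq. (4.9) replace the law of $Z$ by that of $X'$. They leave the normal remainder and its independence unaffected. Since $X'$ has covariance matrix $S'$, all second moments are preserved. Thus $p$ is a probability density, and under it

$$
\mathbb E[WW^T]=S,\qquad \mathbb E\,\xi^2=1,\qquad \mathbb E\,L(W)=H,\qquad \mathbb E\,L'(Z)=H'. \tag{4.10}
$$

The same decomposition and (p₁) show that the density of $\xi$,

$$
\psi(s)=\varphi_1(s)\int_Ke^{L'(z)}\varphi_S(z-sy)\,dz,
$$

is even and log-concave. It is also continuous.

***ii)*** For the upper estimate, (p₂) and Jensen's inequality give

$$
\sqrt\pi\ \ge\ \sqrt{2\pi}\,\psi(0)=\mathbb E\,e^{L'(X)-L(X)}\ \ge\ e^{\mathbb E L'(X)-H}.
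$$

The quadratic part of $L'$ is $\frac12x^T(S'^{-1}-\Sigma'^{-1})x$, and $yy^T\preceq S'$. Therefore

$$
H'-\mathbb E\,L'(X)=\tfrac12\,y^T(S'^{-1}-\Sigma'^{-1})\,y\le\tfrac12\,y^TS'^{-1}y\le\tfrac12.
$$

Combining the two bounds, we obtain

$$
H'-H\le\tfrac12\log(\pi e). \tag{4.11}
$$

***iii)*** For the lower estimate, put $V(x)=\log\gamma_\Sigma(K)-\log\gamma_\Sigma(K-x)$. This function is even, vanishes at the origin, and is convex by (p₁). Hence it is non-negative and non-decreasing along rays from the origin. The function

$$
p_0(w,s)=\frac{\mathbf 1_K(w+sy)\,\varphi_\Sigma(w)}{\gamma_\Sigma(K-sy)}\,\varphi_1(s)
$$

is a probability density with the same support as $p$. On this support,

$$
\log\frac{p_0}{p}(w,s)=L(w)+V(sy)-L'(w+sy).
$$

By Jensen's inequality the left side has non-positive mean under $p$. In view of eq. (4.10), this says that $\mathbb E\,V(\xi y)\le H'-H$. Finally, by (p₂), convexity and eq. (4.11),

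$$
V\big(y/\sqrt2\big)\le V\big(\mathbb E|\xi|\;y\big)\le\mathbb E\,V(\xi y)\le\tfrac12\log(\pi e).
$$

This is eq. (4.8), since $\pi e<9$. ∎

Averaging over normal translations amounts to dilating $\Sigma$. We can therefore turn eq. (4.8) into a bound on $\Delta(\Sigma)$, and so obtain the announced converse.

**Proposition 4.5.** *If $S=\tau_K(\Sigma)$ is $\delta$-stable and $\sigma(S)\le\delta/16$, then $\ell(S)\le\ell(\Sigma)\le2$.*

*Proof.* The first inequality follows from $S\preceq\Sigma$. Write $\ell=\ell(\Sigma)$ and $\Delta=\Delta(\Sigma)$, and suppose that $\ell>2$. Put $s=\delta/(2\ell)\le1/4$ and $r=(1+s^2)^{-1/2}$.

Let $G$ and $G'$ be independent with law $\gamma_\Sigma$. By Markov's inequality, $\|sG'\|\le\delta/\sqrt2$ with probability at least $1/2$. On this event Proposition 4.4 applies to $y=-\sqrt2\,sG'$. Hence

$$
\gamma_\Sigma(rK)=\mathbb P[G+sG'\in K]=\mathbb E\,\gamma_\Sigma(K-sG')\ge\tfrac16\,\gamma_\Sigma(K).
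$$

On the other hand, (p₁) and eq. (4.4) give $\gamma_\Sigma(rK)\le e^{-(1-r)\Delta}\gamma_\Sigma(K)$. Thus $(1-r)\Delta\le\log6<1.8$. Since $1-r\ge\frac12s^2-\frac38s^4\ge0.45\,s^2$, we conclude that

$$
\sqrt\Delta\le\frac2s=\frac{4\ell}\delta.
$$

Proposition 4.3 gives $\Sigma\preceq4S$, so that $\sigma(\Sigma)\le\delta/8$. Inserting both estimates in eq. (4.5) yields $\ell\le1+\ell/2$, which contradicts $\ell>2$. ∎

### 4.3 Comparison with the type 2 constant

We can now prove the main result of this section. No attempt has been made to optimize the constants.

> **Proposition 4.6.** *For every $v\ge1$ and every symmetric convex body $K\subset\mathbb R^v$,*
> $$
> \frac{T(K)^2}{3084}\ \le\ \kappa(K)\ \le\ 24\,T(K)^2.
> $$

*Proof.* Let $S\in\operatorname{conv}\mathcal D_K$. Then $S\succ0$, and $\ell(S)\le T(K)$ by eqs. (2.4) and (4.2). Proposition 4.1 shows that $S/(24\,T(K)^2)\in\mathcal D_K$. This is the upper bound.

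For the lower bound put $a=1/(3\kappa(K))$. By eq. (2.4) and the definition of the defect,

$$
a\operatorname{int}\mathcal Q\subset\mathcal D_K.
$$

Given $Q\in\operatorname{int}\mathcal Q$, set $S=aQ/257$ and $\delta^2=256\,a/257<1$. If $\|y\|\le\delta$, then

$$
S+yy^T=a\left[\frac1{257}\,Q+\frac{256}{257}\,\frac{yy^T}{\delta^2}\right]\in a\operatorname{int}\mathcal Q.
$$

Thus $S$ is $\delta$-stable. Furthermore, $\sigma(S)^2\le a/257=\delta^2/256$ by eq. (4.2). Proposition 4.5 gives $\ell(S)^2\le4$, that is,

$$
\ell(Q)^2\le\frac{4\cdot257}{a}=3084\,\kappa(K).
$$

Since $\ell$ is continuous, the supremum of the left side over $\operatorname{int}\mathcal Q$ is $T(K)^2$. ∎

## 5 Mixed populations in sample space

We first evaluate the defect of the standard truncation regions. The symbol $\asymp$ denotes equality up to absolute factors.

**Corollary 5.1.** *Every $K\subset\mathbb R^v$ has $\kappa(K)\le24\,v$. For $v\ge2$, the unit ball $B_p^v$ of the $\ell_p$ norm has*

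$$
\kappa(B_p^v)\asymp
\begin{cases}
v^{2/p-1}, & 1\le p\le2,\\[2pt]
\min\{p,\log v\}, & 2\le p\le\infty.
\end{cases} \tag{5.1}
$$

*Proof.* By Proposition 4.6 we only need the classical estimates of $T^2$, which we recall. A norm within a factor $d$ of a Euclidean norm has $T\le d$. This gives $T^2\le v$ in general, by John's theorem, and $T^2\le v^{2/p-1}$ for $p\le2$. The matching lower bound follows from eq. (4.2), since $I/v\in\mathcal Q$.

For $2\le p<\infty$, the inequalities of Jensen and Minkowski give $T^2\le(\mathbb E|g_1|^p)^{2/p}\le p$. All $\ell_p$ norms with $p\ge\max\{2,\log v\}$ agree within a factor $e$, which completes the upper bound.

Conversely, averaging over sign vectors shows that $v^{-2/p}I\in\mathcal Q$. Hence $T\ge v^{-1/p}\,\mathbb E\|G\|_p$ for $G\sim\gamma_I$. Take $\lfloor v/n\rfloor$ disjoint blocks of $n=\min\{v,\lceil e^p\rceil\}$ coordinates and retain the largest modulus in each. Jensen's inequality gives

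$$
\mathbb E\|G\|_p\ge\lfloor v/n\rfloor^{1/p}\,\mathbb E\max_{i\le n}|g_i|\asymp v^{1/p}\sqrt{\min\{p,\log v\}}.\qquad∎
$$

For the cube, two populations are enough to make the defect unbounded. Let $u=(1,\dots,1)$ and fix any $0<t<1/3$. The matrix $t(I+uu^T)$ is $6t$ times the midpoint of $S_0$ and $uu^T/3$. Now $tI=\tau_K(\lambda I)$, with $\lambda$ independent of $v$. If $t(I+uu^T)$ belonged to $\mathcal D_K$, Proposition 4.4 would give

$$
\left[\frac{\gamma_\lambda\big([-1,1]+\sqrt{t/2}\,\big)}{\gamma_\lambda([-1,1])}\right]^v\ge\frac13.
$$

The ratio in brackets is less than one. Hence this equicorrelated matrix has no reconstruction in high dimension, however small the fixed value of $t$.

We now turn to finite samples. Let $X^{(1)},\dots,X^{(N)}$ be independent observations of a finite mixture of centered non-degenerate normal laws truncated to $K$, and let

$$
\hat S=\frac1N\sum_{i=1}^NX^{(i)}(X^{(i)})^T.
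$$

Suppose that we fit a single centered truncated normal law. The log-likelihood is strictly concave in $\Sigma^{-1}$, and its stationarity equation is $\tau_K(\Sigma)=\hat S$. The maximum likelihood estimator therefore exists exactly when $\hat S\in\mathcal D_K$. We extend the failure probability of refs. [3, 4] by allowing a shrinkage factor $c\ge1$:

$$
p_{\rm fail}(c,N)=\mathbb P\big[\hat S/c\notin\mathcal D_K\big]. \tag{5.2}
$$

**Corollary 5.2.** *As $N\to\infty$, the following statements hold.*

*i) If $K$ is an ellipsoid, then $p_{\rm fail}(1,N)\to0$ for every mixture. For any other $K$ there is a mixture of two components with $p_{\rm fail}(1,N)\to1$.*

*ii) If $c\ge24\,T(K)^2$, then $p_{\rm fail}(c,N)=0$ for every mixture as soon as $N\ge v$. If $c<T(K)^2/3084$, there is a mixture with $p_{\rm fail}(c,N)\to1$.*

*Proof.* By the law of large numbers, $\hat S$ converges almost surely to the truncated covariance matrix of the mixture. Statement *i)* then follows from Proposition 3.2 and the openness of $\mathcal D_K$.

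For $N\ge v$ the matrix $\hat S\in\mathcal Q$ is almost surely positive definite. The first part of *ii)* thus follows from eq. (4.2) and Proposition 4.1.

In the second part we have $c<\kappa(K)$. If the open set $\operatorname{conv}\mathcal D_K$ were contained in $c\,\overline{\mathcal D}_K$, it would be contained in the interior $c\,\mathcal D_K$, contrary to the definition of $\kappa(K)$. Hence some mixture has a truncated covariance matrix $S$ with $S/c\notin\overline{\mathcal D}_K$. ∎

## 6 Conclusions

We have examined how the domain of the covariance reconstruction operator depends on the truncation region. The convexity observed for the ball in refs. [3, 4] characterizes ellipsoids, and its failure for any other symmetric body is visible at first order around the flat limit. The size of the failure is the squared type 2 constant of the norm, up to factors independent of the body and of the dimension. In particular, a real Banach space is a Hilbert space exactly when all finite-dimensional central sections of its unit ball have $\kappa=1$. It has type 2 exactly when their defects are bounded.

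For applications, ellipsoids are the only symmetric convex acceptance regions for which the reconstruction remains solvable under arbitrary pooling of centered normal populations. For other regions, solvability is restored by shrinking the sample covariance matrix by a factor of order $T(K)^2$, and this order cannot be improved. We have not determined the best constants in eq. (1.5), nor treated asymmetric regions or unknown means.

## Appendix A. Invertibility of the moment map

We prove Proposition 2.1. Differentiation under the integral sign shows that $m$ is smooth, with differential $-\mathcal C_\Theta/2$. Integrating along a segment gives

$$
\langle m(\Theta')-m(\Theta),\,\Theta'-\Theta\rangle<0\qquad\text{for }\Theta'\ne\Theta.
$$

Thus $m$ is an injective local diffeomorphism. Its image is open and contained in $\mathcal Q$.

Conversely, let $S\in\operatorname{int}\mathcal Q$ and consider the convex function

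$$
J(\Theta)=\int_K\exp\Big\{\tfrac12\langle\Theta,\,S-xx^T\rangle\Big\}\,dx.
$$

If $\Theta\ne0$, then $S-\epsilon\Theta\in\mathcal Q$ for small $\epsilon>0$. The exponent is therefore positive at some point of $K$, and hence on a subset of positive volume. It follows that $J$ diverges along every ray from the origin. Being convex, it attains a minimum. The stationarity equation is $m(\Theta)=S$. ∎

## Appendix B. The domain for an ellipsoid

The following argument uses the Stein identity with the test function $x(\rho-x^Tx)$. Fischer, Gaunt and Swan [10] employ test functions of this form to construct explicit estimators.

**Proposition B.1.** *For $K=\{x^Tx\le\rho\}$,*

$$
\mathcal D_K=\{S\succ0:\ 2S+(\operatorname{tr}S)\,I\prec\rho I\}. \tag{B.1}
$$

*In particular, eq. (1.3) holds, and $\mathcal D_K$ is convex for every centered ellipsoid.*

*Proof.* For the ball, $\operatorname{int}\mathcal Q=\{S\succ0:\operatorname{tr}S<\rho\}$. This set contains the right side of eq. (B.1). Let $S\in\operatorname{int}\mathcal Q$. After a rotation we may assume that $\Theta(S)=\operatorname{diag}(\theta)$, and then $S=\operatorname{diag}(\mu)$ by reflection symmetry.

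The function $x_k(\rho-x^Tx)\exp(-\frac12\sum_j\theta_jx_j^2)$ vanishes on $\partial K$, so its derivative with respect to $x_k$ integrates to zero over $K$. This gives

$$
\rho-\sum_{j=1}^v\mu_j-2\mu_k=\theta_k\,\mathbb E\big[X_k^2\,(\rho-X^TX)\big].
$$

The expectation is positive. Hence $\theta_k>0$ if and only if the $k$-th inequality of eq. (1.3) holds. Eq. (B.1) now follows from eq. (2.3).

The set in eq. (B.1) is defined by linear matrix inequalities and is therefore convex. Finally, $\mathcal D_{MK}=M\,\mathcal D_K\,M^T$ for every invertible matrix $M$, which extends the convexity to all centered ellipsoids. ∎
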